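# The Price of Adaptivity for the Distance to Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Luo and Ratliff showed that $\ell_1$, $\ell_2$ and pseudo KL calibration can adapt, at logarithmic cost, to two unknown measures of non-stationarity: the $\ell_1$ deviation $C$ of the mean outcomes and the number $W$ of i.i.d. segments. They left open the extension to smooth calibration and the distance to calibration. We show that for these measures adaptation has a polynomial price, and we determine it. A forecaster with error $E$ on a fair coin must suffer $\Omega(E+\sqrt{C/E}+\min\{\sqrt C,(WC)^{1/3}\})$ for every $C\ge1$ and $W\ge2$. For each $E$, one explicit forecaster matches this bound up to logarithmic factors for all $C$ and $W$ at once. Consequently, over $T$ rounds, not knowing $C$ costs a factor $\tilde\Theta(T^{1/9})$. We also determine how far the guarantees of Liu, Luo and Ratliff can be strengthened in this direction. Their $\ell_1$ and $\ell_2$ bounds can be attained together with distance $\tilde O(\sqrt{1+C})$, and no forecaster with their $\ell_2$ bound does better, even when the mean changes only once.

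## 1 Introduction

A forecaster is calibrated when its predictions agree with the frequencies observed afterwards. The attainable error depends on the data, since flips of a single coin are much easier than adversarial outcomes. Liu, Luo and Ratliff [LLR26] recently connected these two cases. If the mean outcomes have total deviation $C$ from their median and form $W$ constant segments, their forecasters achieve

$$\mathrm{Cal}_1=\tilde O\big(\min\{\sqrt T+(TC)^{1/3},\sqrt{WT}\}\big),\qquad \mathrm{Cal}_2,\ \mathrm{PKLCal}=\tilde O\big(\min\{(1+C)^{1/3},W\}\big).\tag{1}$$

A general reduction removes the need to know $C$ or $W$ at logarithmic cost. They ask for extensions to other calibration measures, and for lower bounds in terms of $C$ and $W$.

Two measures on their list have ample room for adaptation: the smooth calibration error $\mathrm{smCE}$ [KF08] and the distance to calibration $\mathrm{Dist}$ [BGHN23, QZ24]. Both can be made polylogarithmic on a fair coin, and both have worst-case rate $\Theta(\sqrt T)$. The bounds in (1) do not help, because $\mathrm{Dist}\le\mathrm{Cal}_1$ never gives less than $\sqrt T$. We therefore ask: *which guarantees in terms of unknown $C$ and $W$ are possible for the distance to calibration?*

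**Contributions.** We answer this question up to logarithmic factors, for both measures (Table 1). Write
$$Q=\min\{\sqrt C,(WC)^{1/3}\}.$$

- Doing well on stationary data is costly (Section 3). Error $E$ on a fair coin forces error $\Omega(\sqrt{C/E})$ in an environment with one change point. This holds whether $E$ measures $\mathrm{smCE}$, $\mathrm{Cal}_2$ or $\mathrm{PKLCal}$. Every forecaster also suffers $\Omega(Q)$.

- These are the only obstacles (Section 4). For each $E\ge1$, we achieve $\tilde O(E+\sqrt{C/E}+Q)$ without knowing $C$ or $W$, in constant time per round. Thus a one-parameter family dominates all forecasters, and the price of adaptivity is $\tilde\Theta(T^{1/9})$.

- A single forecaster attains the $\ell_1$ and $\ell_2$ bounds in (1) together with $\mathrm{Dist}=\tilde O(\sqrt{1+C})$ (Section 5). By the first item, this is the best guarantee that can be added to those bounds.

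**Table 1.** Rates for $\mathrm{Dist}$. The last three rows assume $C\ge1$ and $W\ge2$.

| Setting | Reference | Rate |
|---|---|---|
| Fair coin | [QZ24] | $\tilde O(1)$ |
| Arbitrary outcomes | [QZ24, ACRS25, JG26] | $\Theta(\sqrt T)$ |
| $C$ known | Corollary 4.2 | $\tilde\Theta(Q)$ |
| $C,W$ unknown; error $E$ on a fair coin | Theorems 3.1, 3.2, 4.1 | $\tilde\Theta(E+\sqrt{C/E}+Q)$ |
| Subject to the $\ell_2$ bound in (1) | Theorems 3.1, 5.1 | $\tilde\Theta(\sqrt C)$ |

**Related work.** Qiao and Zheng [QZ24] proved the $O(\sqrt T)$ upper bound, which [ACRS25] made explicit, and an $\Omega(T^{1/3})$ lower bound. We use three ideas from [QZ24]: viewing the bias as a controlled random walk, freezing it with constant outcomes, and cancelling it over shrinking epochs. Haghtalab et al. [HQYZ24] extended the last idea to known product distributions.

Ji and Gu [JG26] proved the matching $\Omega(\sqrt T)$ bound with a mean that follows the forecaster's bias in every round. Theorem 3.2 uses their feedback rule and a version of their potential, and extends their bound to limited $C$ and $W$. None of these works treats unknown non-stationarity.

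Our algorithms borrow the non-uniform resolution of [LLR26], defensive forecasting [VTS05] with the two-point randomization of [HLSS25], and the adaptive refinement of Huang et al. [HMRZ26].

## 2 Preliminaries

**Notations.** Let $T\ge2$, $\delta\le1/2$, and $\iota=K_0\log(T/\delta)$ for a sufficiently large absolute constant $K_0$. The symbol $\lesssim$ hides absolute constants independent of $K_0$, and $\tilde O$ hides fixed powers of $\iota$. We write $v(p)=p(1-p)$, and $\mathrm{Clip}$ for projection onto $[0,1]$.

**Problem setup.** The forecaster knows $T$. In round $t$ it predicts $p_t$, while the outcome $y_t\sim\mathrm{Ber}(q_t)$ is drawn independently of $p_t$ given the past. Our lower bounds use means fixed in advance. Our upper bounds allow $q_t$ to depend on the past.

Let $\mathcal F$ be the class of 1-Lipschitz functions $[0,1]\to[-1,1]$, and let $n(p)$ count the rounds with $p_t=p$. Define
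$$\mathrm{smCE}=\sup_{f\in\mathcal F}\sum_tf(p_t)(y_t-p_t),\qquad \mathrm{Cal}_r=\sum_{p:n(p)>0}n(p)^{1-r}\Big|\sum_{t:p_t=p}(y_t-p)\Big|^r.$$
The distance $\mathrm{Dist}$ is the minimum of $\sum_t|p_t-p_t'|$ over sequences $p'$ with $\mathrm{Cal}_1=0$. The measure $\mathrm{PKLCal}$ is as in [LLR26]. By [BGHN23, Theorem 7.3] and [QZ24, Theorem 2],
$$\tfrac12\,\mathrm{smCE}\le\mathrm{Dist}\lesssim\mathrm{smCE}+|\{p_1,\dots,p_T\}|.\tag{2}$$
It therefore suffices to prove lower bounds for $\mathrm{smCE}$ and upper bounds for $\mathrm{Dist}$.

**Non-stationarity measures.** As in [LLR26], let $p^\star$ be a median of the means, $C=\sum_t|q_t-p^\star|$, and $W=1+|\{t:q_t\ne q_{t+1}\}|$. For a given forecaster, $\mathrm{Err}(C,W)$ is the supremum of $\mathbb E[\mathrm{smCE}]$ over fixed mean sequences with deviation at most $C$ and at most $W$ segments.

## 3 Forcing $\mathrm{smCE}=\Omega(\sqrt{C/E}+Q)$

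**Theorem 3.1.** *Fix any forecaster, $C\in[1,T]$ and $E,F\ge1$. If one of $\mathrm{smCE}$, $\mathrm{Cal}_2$, $\mathrm{PKLCal}$ has expectation at most $E$ on a fair coin, then $\mathrm{Err}(C,2)\gtrsim\sqrt{C/E}$. If $\mathbb E[\mathrm{Cal}_1]\le F$ on a fair coin, then $\mathrm{Err}(C,2)\gtrsim\min\{\sqrt C,C/F\}$.*

In particular, each of the three guarantees in (1), taken in expectation, forces distance $\tilde\Omega(\sqrt T)$ in some environment with one change point.

**Theorem 3.2.** *Every forecaster has $\mathrm{Err}(C,W)\gtrsim Q$ for all $C\in[1,T]$ and $W\ge2$.*

**Proof sketch.** During the last $C$ rounds, the adversary can make the current bias permanent by switching to constant outcomes. The forecaster must therefore keep its bias below the target error $\rho$ throughout these rounds. On a fair coin, this costs a constant in every window of about $\rho^2$ rounds, so $E\gtrsim C/\rho^2$.

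With more segments, the adversary looks for a window in which the forecaster makes few corrections. There it moves the mean by an amount too small to detect reliably, which creates a bias whose expectation is known in advance. Feeding this expectation back into the mean makes the costs of successive windows add up. Appendix A has the proofs.

## 4 Achieving $\mathrm{Dist}=\tilde O(E+\sqrt{C/E}+Q)$

**High-level idea.** With $s$ rounds left, a forecaster with stationary error $E$ has to tolerate a bias of about $\sqrt{s/E}$. This can be much larger than its final error, so restarting whenever the current error is large, as in [LLR26], does not work. We instead store the bias at predictions near $p^\star$ and repay it in the next epoch.

**General framework with repayment.** Predict $1/2$ in round 1. Set $t_1=1$, $s_m=\lceil\min\{t_m,T-t_m\}/2\rceil$ and $t_{m+1}=t_m+s_m$. Epoch $m$ consists of the rounds $\mathcal T_m=(t_m,t_{m+1}]$. There are $O(\log T)$ epochs, consecutive lengths are within a constant factor, and the last epoch has one round.

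A base forecaster supplies *raw* predictions $z_t\in[0,1]$. With $B_0=0$, define
$$B_m=\sum_{t\in\mathcal T_m}(y_t-z_t),\qquad\sigma_m=\frac{B_{m-1}}{s_m},\qquad\hat p_t=\mathrm{Clip}(z_t+\sigma_m)\quad(t\in\mathcal T_m).$$
The output $p_t$ is a random endpoint of a cell containing $\hat p_t$, chosen to have mean $\hat p_t$. This rounding controls the last term of (2).

**The base forecaster.** Consider an epoch of length $s$, and let $c$ be the average of all earlier outcomes. We run successive *instances* of Algorithm 1 with budgets $R=\iota^6,2\iota^6,4\iota^6,\dots$ until the epoch ends. An instance uses
$$w=\min\{1,\ \iota^6\sqrt{v(c)E/s}+1/T\},\qquad A=\max\{R,\sqrt{v(c)s/E}\}.$$
It converts its bias into a prediction through a continuous map $\phi:\mathbb R\to[0,1]$ with $\phi(0)=c$. On an interval $[x_0,x_1]\ni0$, this map increases from 0 to 1 according to $\phi'=\eta$, and outside that interval it is constant. Here
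$$D(x)=w+|\phi(x)-c|,\quad\kappa(x)=\frac1A+\frac{D(x)}R,\quad\eta(x)=D(x)\kappa(x),\quad r(x)=\frac1{4\kappa(x)}.$$
Thus a bias of order $A$ fits near $c$, while only a bias of order $R$ fits far from $c$.

> **Algorithm 1 (one instance).** Let $X$ be the running sum of $y_t-z_t$ in this instance. Repeat:
>
> 1. **Wait.** While $X\notin[x_0,x_1]$, predict $\phi(X)$.
> 2. **Search.** Set the anchor $x=X$. Predict $\phi(X)$ for $\lceil\iota/\eta(x)\rceil$ rounds. If $|X-x|>r(x)$ after some round, the search *escapes* and step 2 starts again.
> 3. **Hold.** Set $x=X$, $L=\lceil1/\eta(x)\rceil$ and $b=\iota^2\sqrt{v(\phi(x))L+1}$. Play blocks $j=1,\dots,\lfloor r(x)^2/b^2\rfloor$ of lengths $jL$. Predict $\phi(x)$ in block 1, and the previous block's average outcome in each later block. If $|X-x|>b\sqrt j$ after a round of block $j$, the hold *fails* and ends.
>
> The *work* $N$ starts at 0. It grows by $\eta(X)$ at the start of each search round and by 1 at the start of each block. Stop after the first round with $N\ge R$.

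The rounding grid of an instance consists of $0$, $1$, $\mathrm{Clip}(\sigma_m)$, $\mathrm{Clip}(1+\sigma_m)$, and the points
$$\mathrm{Clip}(c+\sigma_m)\pm w\big((1+1/R)^j-1\big),\qquad j=0,1,\dots,$$
that lie in $[0,1]$.

**Main results.**

**Theorem 4.1.** *For every $E\ge1$, with probability at least $1-\delta$, this forecaster has $\mathrm{Dist}=\tilde O(E+\sqrt{C/E}+Q)$. It evaluates $O(1)$ elementary functions per round.*

**Proof sketch.** Apart from the bias stored at $c$, an instance incurs error $\tilde O(R)$. Its step sizes $\eta(X)$ sum to $H=\tilde O(E+C/R)$. Growing blocks reduce the work on a stationary segment to roughly the square root of its share of $H$, giving about $\min\{H,\sqrt{WH}\}$ in total. The doubling therefore stops at $R=\tilde O(E+Q)$. Repaying the stored bias costs a further $\tilde O(\sqrt{C/E})$. See Appendix B.

**Corollary 4.2.** *The following hold for the expectation of either $\mathrm{smCE}$ or $\mathrm{Dist}$.*

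1. *For $C\in[1,T]$ and $W\ge2$, the minimax error is $\tilde\Theta(Q)$. If $C<1$ or $W=1$, it is $\tilde\Theta(1)$.*
2. *For every forecaster there is an $E$ such that ours has no larger worst-case error, up to logarithmic factors, for all $(C,W)$ simultaneously.*
3. *The smallest $\lambda$ for which one forecaster is within a factor $\lambda$ of the minimax error for all $(C,W)$ is $\tilde\Theta(T^{1/9})$.*

*Proof.* Take $\delta=1/T$. Every forecaster has error $\Omega(1)$ on a fair coin (Appendix A). For item 1, use Theorem 3.2 and $E=\max\{1,C^{1/3}\}$, or $E=1$ when $W=1$. For item 2, let $E$ be the larger of 1 and twice the given forecaster's fair-coin error, and apply Theorems 3.1 and 3.2.

For item 3, a forecaster with ratio $\lambda$ has fair-coin error $\tilde O(\lambda)$. Theorem 3.1 with $C=T$ then gives $\sqrt{T/\lambda}=\tilde O(\lambda T^{1/3})$, so $\lambda=\tilde\Omega(T^{1/9})$. The choice $E=T^{1/9}$ attains this ratio, since $Q\ge C^{1/3}$ for $C\ge1$. ∎

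## 5 Achieving $\mathrm{Dist}=\tilde O(\sqrt{1+C})$ Together with the $\ell_1$ and $\ell_2$ Bounds

By Theorem 3.1, the $\ell_2$ bound in (1) forces distance $\tilde\Omega(\sqrt C)$ for every $W\ge2$. This limit is attained.

**Theorem 5.1.** *There is a polynomial-time forecaster that knows neither $C$ nor $W$ and, with probability at least $1-\delta$, satisfies the $\mathrm{Cal}_1$ and $\mathrm{Cal}_2$ bounds in (1) and $\mathrm{Dist}=\tilde O(\sqrt{1+C})$.*

We keep the repayment framework and change two components. The base forecaster, given in Lemma C.1, has small bias on every *rectangle* $\{t\in I:z_t\in J\}$, where $I$ and $J$ are intervals. For rounding, each epoch starts with the single cell $[0,1]$, and a cell of width $h$ is bisected after $h^{-2}$ uses. Appendix C shows that only $\tilde O(\min\{(1+C)^{1/3},W\})$ cells are used and derives all three bounds.

## 6 Conclusion and Future Work

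For smooth calibration and the distance to calibration, accuracy on stationary data trades off against robustness to a single change, and we have determined the whole trade-off up to logarithmic factors. We have not optimized these factors. Theorem 5.1 does not cover $\mathrm{PKLCal}$, and its forecaster is slower than those of [LLR26]. It also remains open whether the bound of Theorem 4.1 for general $E$ is compatible with $\mathrm{Cal}_2=\tilde O(E+\min\{C^{1/3},W\})$.

# Appendix

## A Omitted Proofs in Section 3

Fix $W\ge2$. Let $\rho=\mathrm{Err}(C,W)$, $N=\lfloor C\rfloor$ and $S_t=\sum_{\tau\le t}(y_\tau-p_\tau)$. On a fair coin, the last outcome alone gives $\mathbb E|S_T|\ge1/2$, so $\rho\ge1/2$. All mean sequences below equal $1/2$ in the first $T-N$ rounds, so their deviation is at most $C$.

**Lemma A.1.** *If $t\ge T-N$ and $q_1,\dots,q_t$ has at most $W-1$ segments, then $\mathbb E(S_t)_+\le\rho$ and $\mathbb E(S_t)_-\le\rho$.*

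*Proof.* Continue with mean 1. Then $\mathrm{smCE}\ge(S_T)_+\ge(S_t)_+$. Continuing with mean 0 gives the other bound. ∎

### A.1 Proof of Theorem 3.1

Take $W=2$ and $n=\lfloor(32\rho)^2\rfloor+1\lesssim\rho^2$. If $n>N$, then $\rho\gtrsim\sqrt C$ and both claims hold. Otherwise the last $N$ rounds contain $\Omega(C/n)$ disjoint windows $I$ of length $n$.

On a fair coin, Khintchine's inequality gives $\mathbb E|\sum_I(y_t-\frac12)|\ge\sqrt n/4$. Lemma A.1 at both ends of $I$ gives $\mathbb E|\sum_I(y_t-p_t)|\le4\rho\le\sqrt n/8$. Hence $\sum_I\mathbb E|p_t-\frac12|\ge\sqrt n/8$, and by Cauchy–Schwarz $\sum_I\mathbb E(p_t-\frac12)^2\ge1/64$. Summing over windows,
$$\sum_t\mathbb E(p_t-\tfrac12)^2\gtrsim C/\rho^2,\qquad\sum_t\mathbb E|p_t-\tfrac12|\gtrsim C/\rho.$$

The first sum equals $\mathbb E\sum_t(\frac12-p_t)(y_t-p_t)\le\mathbb E[\mathrm{smCE}]$. It is also at most $\mathbb E[\mathrm{Cal}_2]$ and at most $\mathbb E[\mathrm{PKLCal}]$, as shown in [LLR26, Appendix A.1]. The second sum equals $\mathbb E\sum_t\mathrm{sign}(\frac12-p_t)(y_t-p_t)\le\mathbb E[\mathrm{Cal}_1]$. ∎

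### A.2 Proof of Theorem 3.2

For $W\le3$, Theorem 3.1 with $E=2\rho$ gives $\rho\gtrsim C^{1/3}\gtrsim Q$. For $W\ge4$, set
$$k=\min\{\lfloor W/2\rfloor-1,\lceil\rho\rceil\},\quad J=\lceil200\rho/k\rceil,\quad n=\lceil2048\rho^2/k\rceil,\quad\lambda=\frac1{4\rho}.$$
Since $k\le2\rho$, we have $n\ge1024\rho$ and $kJn\lesssim\rho^3/k$. It suffices to prove $kJn>N$, because $\rho^3\gtrsim kC$ implies $\rho\gtrsim Q$ for either value of $k$. Suppose instead that $kJn\le N$.

**The potential.** We construct a deterministic mean sequence from left to right. Let $\beta_t=\mathbb ES_t$ and
$$\Phi_t=\mathbb E\sum_{\tau\le t}(\tfrac12-p_\tau)(y_\tau-p_\tau)+\tfrac\lambda2\beta_t^2.$$
Consider an interval that starts with expected bias $\beta$ and ends with $\beta+\Delta$. Call $q^\circ=\frac12+\lambda\beta$ its *neutral* mean, and write $q_t=q^\circ+\epsilon_t$. We have
$$\mathbb E(\tfrac12-p_t)(y_t-p_t)=\mathbb E(p_t-q_t)^2-(q_t-\tfrac12)(\beta_t-\beta_{t-1}).$$
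Hence the change in $\Phi$ over the interval is
$$\sum_t\mathbb E(p_t-q_t)^2+\tfrac\lambda2\Delta^2-\sum_t\epsilon_t(\beta_t-\beta_{t-1}).\tag{3}$$
In particular, playing the neutral mean never decreases $\Phi$. This applies to the first $T-N$ rounds.

**One stage.** We next play $k$ stages. Each has at most $Jn$ rounds and two segments, and raises $\Phi$ by at least $2\rho/k$. Since $2k+1\le W-1$, Lemma A.1 gives $|\beta|\le\rho$ at every stage boundary. Thus $q^\circ\in[\frac14,\frac34]$.

Consider playing $q^\circ$ for $J$ windows of length $n$. If every window has $\sum\mathbb E(p_t-q^\circ)^2>1/100$, we do so, and (3) is at least $J/100\ge2\rho/k$.

Otherwise some window $I$ has $\sum_I\mathbb E(p_t-q^\circ)^2\le1/100$. We play $q^\circ$ until $I$ begins, play $q^\circ\pm\epsilon$ on $I$ with $\epsilon=1/(4\sqrt n)$, and end the stage. For either sign, the likelihood ratio with respect to playing $q^\circ$ on $I$ has second moment $(1+\epsilon^2/v(q^\circ))^n\le e^{1/3}$. By Cauchy–Schwarz, under the perturbed means,
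$$\mathbb E\Big|\sum_I(p_t-q^\circ)\Big|\le e^{1/6}\sqrt{n/100}\le\sqrt n/8.$$
Since $\epsilon n=\sqrt n/4$, the change in $\beta_t$ over $I$ has the chosen sign and magnitude in $[\sqrt n/8,3\sqrt n/8]$. Choose the sign to agree with the change in $\beta_t$ earlier in the stage. Then $|\Delta|\ge\sqrt n/8$, and (3) is at least
$$\frac n{512\rho}-\frac3{32}\ge\frac n{1024\rho}\ge\frac{2\rho}k.$$

**Putting together.** Fill the remaining rounds with one neutral segment. The sequence has at most $2k+2\le W$ segments, so $\Phi_T\le\rho+\lambda\rho^2/2=9\rho/8$. But the stages give $\Phi_T\ge2\rho$, a contradiction. ∎

## B Omitted Proofs in Section 4

By Freedman's inequality and a union bound over intervals and dyadic variance levels, with probability at least $1-\delta/4$ every time interval $I$ satisfies
$$\Big|\sum_I(y_t-q_t)\Big|\le\sqrt{\iota\textstyle\sum_Iv(q_t)}+\iota.\tag{4}$$
We work on this event in Appendices B and C. Since $v$ is 1-Lipschitz, it implies that for every $a\in[0,1]$,
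$$\Big|\sum_I(y_t-a)\Big|\le2\sum_I|q_t-a|+\sqrt{\iota v(a)|I|}+2\iota.\tag{5}$$
Round 1 contributes $O(1)$ to each error and is ignored.

### B.1 Repayment and Rounding

Let $\alpha_m=\sqrt{v(p^\star)s_m/E}$.

**Lemma B.1.** *Let $\Psi\ge E+\sqrt{C/E}$. Suppose each epoch has a point $c_m\in[0,1]$ such that*

1. $|B_m|=\tilde O(\alpha_m+\Psi)$;
2. $s_m|c_m-p^\star|+\sum_{\mathcal T_m}|z_t-p^\star|=\tilde O(E\alpha_m+E+C)$;
3. $\big|\sum_{\mathcal T_m}(f(z_t)-f(c_m))(y_t-z_t)\big|=\tilde O(\Psi)$ *for all* $f\in\mathcal F$.

*Then $\mathrm{smCE}(\hat p)$ and $\sum_t(\hat p_t-z_t)^2$ are both $\tilde O(\Psi)$.*

*Proof.* Fix $f\in\mathcal F$. Epoch $m$ contributes
$$\sum_{\mathcal T_m}f(\hat p_t)(y_t-z_t)-\sum_{\mathcal T_m}f(\hat p_t)(\hat p_t-z_t).$$
Apply condition 3 to $f(\mathrm{Clip}(\cdot+\sigma_m))$. The first sum then differs from $f(p^\star)B_m$ by at most $\tilde O(\Psi)$ plus
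$$|B_m|\min\{1,|c_m-p^\star|+|\sigma_m|\}.$$
Clipping occurs only when $|z_t-p^\star|+|\sigma_m|\ge v(p^\star)$. Hence the second sum differs from $f(p^\star)B_{m-1}$ by at most
$$2|\sigma_m|\sum_{\mathcal T_m}\min\Big\{1,\frac{|z_t-p^\star|+|\sigma_m|}{v(p^\star)}\Big\},$$
where the minimum is read as 1 if $v(p^\star)=0$.

Recall that $\alpha_{m-1}\lesssim\alpha_m$. If $\alpha_m\le\Psi$, both displayed errors are $\tilde O(\Psi)$ by condition 1. Otherwise, conditions 1 and 2 and the identity $s_mv(p^\star)=E\alpha_m^2$ bound both by
$$\tilde O\Big(\min\Big\{\alpha_m,\ 1+\frac C{E\alpha_m}\Big\}\Big)=\tilde O(1+\sqrt{C/E}).$$
The main terms $f(p^\star)(B_m-B_{m-1})$ telescope, and the last epoch has $|B_m|\le1$. This proves the first claim.

For the second, $\sum_{\mathcal T_m}(\hat p_t-z_t)^2\le\min\{|B_{m-1}|,B_{m-1}^2/s_m\}$. This is $\tilde O(\Psi)$ by the same two cases, since $\alpha_m^2\le s_m$. ∎

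A *group* $G$ is the set of rounds that use a given cell within one instance (in Section 5, within one epoch). Let $h_t$ be the width of the cell used in round $t$. Let $f_G$ be the linear interpolant of $f$ between the endpoints of the cell of $G$.

**Lemma B.2.** *Let $K$ be the number of groups, and let*
$$\Gamma=\sup_{f\in\mathcal F}\Big|\sum_G\sum_{t\in G}(f_G-f)(\hat p_t)(y_t-z_t)\Big|.$$
*With probability at least $1-\delta/4$,*
$$\mathrm{Dist}\lesssim\mathrm{smCE}(\hat p)+\Gamma+\iota K+\sum_th_t^2+\sum_t(\hat p_t-z_t)^2.$$

*Proof.* Let $G$ have cell $[\ell,\ell+h]$, let $\lambda\in[-1,1]$ be the slope of $f_G$, and put $\zeta_t=p_t-\hat p_t$. Since $f(p_t)=f_G(p_t)$ and $|f_G-f|\le h$ on the cell,
$$\begin{aligned}f(p_t)(y_t-p_t)={}&f(\hat p_t)(y_t-\hat p_t)+(f_G-f)(\hat p_t)(y_t-z_t)\\&+\lambda\zeta_t(y_t-\hat p_t)-f(\ell)\zeta_t+O\big(h^2+h|\hat p_t-z_t|\big).\end{aligned}$$
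Both $\zeta_t$ and $\zeta_t(y_t-\hat p_t)$ are martingale differences bounded by $h$, and neither depends on $f$. Apply Azuma's inequality with a union bound over the first round and the size of the group. Their sums over $G$ are then at most $h\sqrt{\iota|G|}\le\iota+|G|h^2$ in absolute value. At most $2K$ values are output, so (2) completes the proof. ∎

### B.2 Technical Lemmas for One Instance

Fix an instance and write $v=v(c)$. The parameters satisfy $A\ge R\ge\iota^6$, $1/T\le w\le1$ and $wA\ge\iota^6v$. Work grows by at most 1 per round, so $A\le\max\{\iota^6,2T\}$. Let $D_t$ and $\eta_t$ denote $D(X)$ and $\eta(X)$ at the start of round $t$. We use three facts.

**(F1)** We have $\kappa\le3/R$, $\eta\le6/R$ and $r\ge R/12$. Differentiating gives $|(1/\kappa)'|\le1$ and $|(\log D)'|\le\kappa$. Hence within distance $2r(x)$ of $x$, we have $\frac23\kappa(x)\le\kappa\le2\kappa(x)$, the function $D$ is within a factor $e$ of $D(x)$, and $\eta$ is within a factor 6 of $\eta(x)$.

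**(F2)** Substituting $u=\phi(x)$ gives $\int_{x_0}^{x_1}\kappa=\int_0^1\frac{du}{w+|u-c|}\le2\log(1+T)$.

**(F3)** Since $v(\phi)\le\min\{1,v+D\}$, we have $v(\phi)\kappa/D\le\frac v{AD}+\frac2R\le3\iota^{-6}$. At the anchor of a hold, it follows that
$$b^2\kappa^2\lesssim\iota^4\Big(\frac v{AD}+\frac1R\Big)\lesssim\iota^{-2},\qquad b^2\eta\lesssim\iota^4.$$

In particular, every hold has at least one block, and it keeps $X$ within $r(x)+1$ of its anchor. Since $\phi'\le1$, a search never leaves $[x_0,x_1]$. A wait moves $X$ only toward that interval.

**Lemma B.3.** *At all times $|X|\le\iota A$, and every 1-Lipschitz $f$ satisfies*
$$\Big|\sum_t(f(z_t)-f(c))(y_t-z_t)\Big|\lesssim\iota^4R.$$
*During a hold with anchor $x$, we have $|z_t-\phi(x)|\lesssim D(x)/\iota$.*

*Proof.* By (F1) and (F2), $|\int_0^X\kappa|\le\iota$. Since $1\le A\kappa$ and $|\phi-c|\le R\kappa$, we obtain $|X|\le\iota A$ and $|\int_0^X(f\circ\phi-f(c))|\le\iota R$. It remains to compare $\sum_tf(z_t)(y_t-z_t)$ with $\int_0^Xf\circ\phi$.

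A search round contributes $O(\eta_t)$ to their difference. A wait contributes only in its last round, and then at most 1. Every wait follows a hold.

Consider a hold that has begun $k$ blocks, with predictions $\pi_1,\dots,\pi_k$. Let $\Delta_j$ be the value of $X-x$ after the last round played in block $j$, with $\Delta_0=0$. Then $|\Delta_j|\le2b\sqrt j$, and $\pi_{j+1}-\pi_j=(\Delta_j-\Delta_{j-1})/(jL)$ for $j<k$. Summation by parts gives
$$|\pi_{j+1}-\pi_1|=\Big|\frac{\Delta_j}{jL}+\sum_{i<j}\frac{\Delta_i}{i(i+1)L}\Big|\lesssim\frac bL\le b\kappa(x)D(x)\lesssim\frac{D(x)}\iota,$$
which is the last claim. It also gives
$$\sum_jf(\pi_j)(\Delta_j-\Delta_{j-1})=f(\pi_k)\Delta_k+\sum_{j<k}\Delta_j\big(f(\pi_j)-f(\pi_{j+1})\big)=f(\pi_1)\Delta_k+O(kb^2/L).$$
By (F1), $f(\pi_1)\Delta_k$ differs from $\int_x^{x+\Delta_k}f\circ\phi$ by $O(\eta(x)\Delta_k^2)$. By (F3), the hold therefore contributes $O(\iota^4k)$. The total difference is $O(\iota^4N)$, and $N\le R+1$. ∎

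The next lemma plays the role of the visit-count bound in [LLR26].

**Lemma B.4.** *Let $C'=\sum_t(|q_t-c|-w)_+$, summed over the instance. Then $\sum_{t:D_t>200w}D_t\lesssim C'$.*

*Proof.* By symmetry, consider a maximal interval $I$ of rounds that start with $X>0$ and $D_t>100w$. These rounds have $z_t-c\ge D_t/6$. Outside holds this is immediate. In a hold, (F1) shows that the anchor is positive and that $D(x)\ge D_t/e$, so Lemma B.3 gives $z_t-c\ge D(x)/2$.

Let $C'_I$ be the part of $C'$ coming from $I$, and put $g=\iota v/w+2\iota$. By (5), every prefix $I'$ of $I$ satisfies
$$\sum_{I'}(y_t-z_t)\le2C_I'+3w|I'|+g-\tfrac16\sum_{I'}D_t\le2C'_I+g-\tfrac1{10}\sum_{I'}D_t.\tag{6}$$
Suppose $I$ contains a round with $D_t>200w$. The positive points at which $D=100w$ and $D=200w$ are at distance at least $\frac12(1/A+200w/R)^{-1}\gtrsim\iota^5g$. Some prefix therefore has sum at least $2g$, and (6) gives $g\le2C'_I$. The sum over all of $I$ is at least $-2$, so (6) now gives $\sum_ID_t\lesssim C'_I$. Summing over these intervals proves the lemma. ∎

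**Lemma B.5.** *While the mean has a constant value $q$:*

*(a) at most $\iota$ consecutive searches escape;*

*(b) a completed search is not followed by a failed hold.*

*Proof.* (a) Consider an upward escape from anchor $x$, and write $r=r(x)$. We claim that $q>\phi(x+0.8r)$. Otherwise $\pi=\phi(x+0.9r)$ satisfies $\pi-q\ge r\eta(x)/60=D(x)/240$. After its last crossing of $x+0.9r$, the bias gains at least $0.1r-1$ while all predictions are at least $\pi$. By (4), (F1) and (F3), this gain is at most
$$\max_{n}\big[\sqrt{\iota v(q)n}+\iota-n(\pi-q)\big]\le\frac{\iota v(\pi)}{\pi-q}+2\iota\lesssim\iota^{-5}r.$$
This contradiction proves the claim.

The next anchor $x'\le x+r+1$ has $r(x')\ge r/2$. By the symmetric claim, a downward escape from $x'$ would require $q<\phi(x'-0.8r(x'))\le\phi(x+0.8r)$. Thus consecutive escapes have the same direction. Each crosses an interval with $\int\kappa\ge1/6$, so (F2) proves (a).

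(b) Let the completed search have anchor $x$ and $n$ rounds, and write $\eta=\eta(x)$. Restrict $\phi$ to $[x-r(x),x+r(x)]\cap[x_0,x_1]$, and extend it to $\mathbb R$ with slope $\eta$. Let $x^*$ be the point where the extension equals $q$. Then $Y=X-x^*$ evolves as
$$Y_i=(1-\gamma_i)Y_{i-1}+(y_i-q),\qquad\gamma_i\in[\eta/6,6\eta].$$
Thus $Y_n=a_0Y_0+\sum_{i=1}^na_i(y_i-q)$, where $a_i=\prod_{j>i}(1-\gamma_j)$. The first term has magnitude at most $6e^{-\iota/6}/\eta\le1$, since $1/\eta\le AT$.

The weights $a_i$ increase to 1. The second term is therefore a convex combination of suffix sums, with average length $\sum_{i\ge1}a_i\le6/\eta$. By (4) and concavity, $|Y_n|\lesssim\sqrt{\iota v(q)/\eta}+\iota$. By (F1), the hold that follows has
$$L|\pi_1-q|\lesssim\nu:=\sqrt{\iota v(q)L}+\iota.$$
Using $v(q)\le v(\pi_1)+|\pi_1-q|$, we get $\nu\lesssim\sqrt{\iota v(\pi_1)L}+\sqrt{\iota\nu}+\iota$. Hence $\nu\lesssim b/\iota$.

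Let $e_j$ be the sum of $y_t-q$ over block $j$. By (4), this sum and its partial sums have magnitude at most $\nu\sqrt j$. Since $\pi_{j+1}-q=e_j/(jL)$, after $k$ complete blocks we have
$$\Delta_k=e_k-L(\pi_1-q)-\sum_{j<k}e_j/j=O(\nu\sqrt k).$$
Within block $k$, the bias moves by at most $\nu\sqrt k+kL|\pi_k-q|\lesssim\nu\sqrt k$. Therefore $|X-x|\lesssim b\sqrt k/\iota$ throughout block $k$, and the hold does not fail. ∎

**Lemma B.6.** *Let $H=\sum_t\eta_t$, summed over the instance. Then $N\lesssim H$ and $N=\tilde O(\sqrt{WH}+E+H/R)$.*

*Proof.* Pair each hold with the completed search before it. If the hold begins $k$ blocks, (F1) shows that the pair contributes at least $\iota/6+k(k-1)/12\gtrsim k^2$ to $H$. This proves $N\lesssim H$. For the second bound we may therefore assume $W\le H$.

By Lemma B.5(b), at most $W$ holds fail or are cut off. By Cauchy–Schwarz, they contain $O(\sqrt{WH})$ blocks in total.

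Any other hold has $k=\lfloor r^2/b^2\rfloor$ blocks and $n\gtrsim k^2/\eta$ rounds, with all functions evaluated at its anchor. By (F3) and $D/A\le\eta$,
$$k\lesssim n\eta b^2\kappa^2\lesssim\iota^4n\Big(\frac{v\kappa}A+\frac\eta R\Big)\lesssim\iota^4n\Big(\frac v{A^2}+\frac\eta R\Big).$$
Since $vs/A^2\le E$, these holds contain $\tilde O(E+H/R)$ blocks in total.

Each search has work $O(\iota)$. By Lemma B.5(a), the number of searches is at most $O(\iota)$ times the sum of $W$ and the number of holds. Finally, $W\le\sqrt{WH}$. ∎

### B.3 Proof of Theorem 4.1

Fix an epoch of length $s$ that follows $t\ge s$ rounds. Applying (5) to those $t$ rounds gives
$$t|c-p^\star|\le2C+2\iota+\sqrt{\iota v(p^\star)t}.\tag{7}$$
Using $v(p^\star)\le v+|c-p^\star|$, this implies $|c-p^\star|\le(4C+5\iota)/t+2\sqrt{\iota v/t}$. Either $w=1$, or $w$ is at least the last term. In both cases every instance has $C'\lesssim C+\iota$. Lemma B.4 and the choice of parameters then give
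$$\sum D_\tau\lesssim sw+C+\iota,\qquad H\lesssim s\Big(\frac wA+\frac{w^2}R\Big)+\frac{C+\iota}R=\tilde O\Big(E+\frac CR\Big).\tag{8}$$

**The budgets.** Consider an instance with $R\ge Q$. If $C/R\le E$, then $N\lesssim H=\tilde O(E)$. Otherwise $C\ge1$, so $Q\ge C^{1/3}$, and Lemma B.6 gives
$$N=\tilde O\big(\min\{C/R,\sqrt{WC/R}\}+E+C/R^2\big)=\tilde O(E+Q).$$
The budget doubles only when $N\ge R$. Hence each of the $O(\log T)$ instances in the epoch has $R=\tilde O(E+Q)$.

**Repayment.** We check Lemma B.1 with $c_m=c$ and $\Psi=E+\sqrt{C/E}+Q$. By (7),
$$s|c-p^\star|\lesssim C+\iota+\sqrt{\iota E}\,\alpha_m,\qquad vs\lesssim E\alpha_m^2+C+\iota.$$
Thus $A=\tilde O(\alpha_m+\Psi)$, and Lemma B.3 gives conditions 1 and 3. Lemma B.3 and (F1) also give $|z_\tau-c|\lesssim D_\tau$. Condition 2 now follows from (8), since $sw=\tilde O(E\alpha_m+E+C)$.

**Rounding.** The grid of an instance has $O(R\log T)$ points. In a wait, $\hat p_\tau$ is a grid point, which we treat as a cell of width zero. In other rounds $h_\tau\lesssim D_\tau/R$, so $h_\tau^2\lesssim\eta_\tau/R$. A hold with $k$ blocks has $\sum\eta_\tau\lesssim k^2$, so these rounds have $\sum\eta_\tau\lesssim N+N^2\lesssim R^2$. Therefore $\sum h_\tau^2\lesssim R$.

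Let $\bar f$ be the piecewise linear interpolant of $f$ on the grid. The function $(\bar f-f)(\mathrm{Clip}(\cdot+\sigma_m))$ is 2-Lipschitz and vanishes at $c$. By Lemma B.3, the instance contributes $\tilde O(R)$ to $\Gamma$. Summing over instances and epochs, Lemmas B.1 and B.2 give $\mathrm{Dist}=\tilde O(\Psi)$.

The equation for $\phi$ has an elementary solution, and the cell of $\hat p_t$ is found with one logarithm. This gives the running time. ∎

## C Omitted Proofs in Section 5

### C.1 The Base Forecaster

**Lemma C.1.** *There is a polynomial-time base forecaster with the following property. With probability at least $1-\delta/4$, for every rectangle $G$, and for both $e_t=y_t-z_t$ and $e_t=y_t-q_t$,*
$$\Big|\sum_Ge_t\Big|\lesssim\sqrt{\iota\textstyle\sum_Ge_t^2}+\iota.$$

*Proof.* We predict on the grid $\{0,1/T,\dots,1\}$. For each time interval $I$, grid interval $J$ and $\lambda\in\{\pm2^{-j}:1\le j\le\lceil\log_2T\rceil\}$, keep the weight
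$$\omega_t=\prod_{\tau\le t}\big(1+\lambda\mathbf 1\{\tau\in I,z_\tau\in J\}(y_\tau-z_\tau)\big).$$
Let $M_t$ be the total weight, and let $U_t(z)=\sum_{I,J,\lambda}\omega_{t-1}\lambda\mathbf 1\{t\in I,z\in J\}$. Then $M_t-M_{t-1}=U_t(z_t)(y_t-z_t)$.

Predict 0 if $U_t(0)\le0$, and otherwise predict 1 if $U_t(1)\ge0$. In the remaining case, mix two adjacent grid points so that $U_t(z_t)$ has mean zero. In every case the expected increment is at most $M_{t-1}/T$, so $\mathbb EM_T\le eM_0$. The analogous weights for $y_t-q_t$ are martingales.

By Markov's inequality, all final weights of both kinds are at most $e^\iota$ with the stated probability. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain $\lambda\sum_Ge_t\le\iota+\lambda^2\sum_Ge_t^2$. Optimizing over $\lambda$ proves the lemma. ∎

### C.2 Proof of Theorem 5.1

**Raw predictions.** Fix a time interval $I$ and $a\in[0,1]$, and put $V=\sum_I(z_t-a)^2$. For 1-Lipschitz $f$,
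$$f(z)-f(a)=\int_0^1\big(f'(a+u)\mathbf 1\{z>a+u\}-f'(a-u)\mathbf 1\{z<a-u\}\big)\,du.$$
At most $\min\{T,V/u^2\}$ rounds of $I$ have $|z_t-a|>u$. Integrating Lemma C.1 gives, for both choices of $e_t$,
$$\Big|\sum_I(f(z_t)-f(a))e_t\Big|=\tilde O(1+\sqrt V).\tag{9}$$
Take $f(z)=-z$ and subtract the two versions of (9). This yields $\sum_I(a-z_t)(q_t-z_t)=\tilde O(1+\sqrt V)$, and hence $V=\tilde O(1+\sum_I|q_t-a|)$. Applying this to the whole horizon, and then to each segment, gives
$$\sum_t(z_t-p^\star)^2=\tilde O(1+C),\qquad\sum_t(z_t-q_t)^2=\tilde O(W).\tag{10}$$

We now check Lemma B.1 with $E=1$, $c_m=p^\star$ and $\Psi=1+\sqrt C$. Condition 3 follows from (9) and (10). The identity $(y_t-p^\star)^2=v(p^\star)+(1-2p^\star)(y_t-p^\star)$, together with (5) and (10), shows that $\sum_{\mathcal T_m}e_t^2=\tilde O(\alpha_m^2+1+C)$ for both choices of $e_t$. Lemma C.1 then gives condition 1. For condition 2, write
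$$z_t-p^\star=(z_t-y_t)+(y_t-q_t)+(q_t-p^\star),$$
and apply Lemma C.1 separately to the rounds of the epoch with $z_t>p^\star$ and with $z_t<p^\star$.

Hence $\mathrm{smCE}(\hat p)=\tilde O(\sqrt{1+C})$. Lemma C.1 also gives $|B_m|=\tilde O(\sqrt{s_m})$, so $\sum_t(\hat p_t-z_t)^2=\tilde O(1)$. It follows that (10) holds for $\hat p_t$ as well, and that $\sum_t|\hat p_t-p^\star|=\tilde O(Z)$, where $Z=\sqrt T+C$.

**The number of cells.** Suppose $n_h$ cells of width $h$ are bisected in some epoch. Each was used $h^{-2}$ times. Unless $n_h=O(1)$, half of them are at distance $\Omega(n_hh)$ from $p^\star$. Also, all but $3W$ of them are at distance at least $h$ from every mean. The three bounds on $\hat p_t$ therefore give
$$n_h^3=\tilde O(1+C),\qquad n_h=\tilde O(W),\qquad n_h^2=\tilde O(1+hZ).\tag{11}$$
There are $O(\log T)$ widths, so the number of groups is $K=\tilde O(\min\{(1+C)^{1/3},W\})$. Each group $G$ is a rectangle with $|G|h^2\le1$.

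**Bounding $\mathrm{Dist}$.** On a group, $(f_G-f)(\hat p_t)$ is a function of $z_t$ with magnitude and total variation $O(h)$. It is thus a combination of interval indicators with total weight $O(h)$. By Lemma C.1, the group contributes $O(h\sqrt{\iota|G|}+h\iota)=\tilde O(1)$ to $\Gamma$. Lemma B.2 now gives $\mathrm{Dist}=\tilde O(\sqrt{1+C})$.

**Bounding $\mathrm{Cal}_2$ and $\mathrm{Cal}_1$.** Fix a group $G$ and an endpoint of its cell. Let $G'\subseteq G$ be the rounds that output this endpoint, and let $\theta_t$ be the probability of doing so given $z_t$ and the past. On $G$, $\theta_t$ is a monotone function of $z_t$. Integrating Lemma C.1 over its level sets and using concavity,
$$\Big|\sum_G\theta_t(y_t-z_t)\Big|\lesssim\sqrt{\iota\textstyle\sum_G\theta_t}+\iota.$$
Apply Freedman's inequality with a union bound over first rounds of groups, the two endpoints and dyadic variance levels. With probability at least $1-\delta/4$, the same bound then holds for $|\sum_{G'}(y_t-z_t)|$, and $\sum_G\theta_t\lesssim|G'|+\iota$. Every nonempty $G'$ therefore satisfies
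$$\Big|\sum_{G'}(y_t-p_t)\Big|\le\tilde O(\sqrt{|G'|})+\sum_{G'}\big(h_t+|\hat p_t-z_t|\big).$$
By convexity, $\mathrm{Cal}_1$ and $\mathrm{Cal}_2$ are subadditive over partitions of the rounds. Hence
$$\mathrm{Cal}_2=\tilde O(K),\qquad\mathrm{Cal}_1=\tilde O\Big(\sqrt T+\sum_G\sqrt{|G|}\Big).$$
This proves the $\ell_2$ bound, and Cauchy–Schwarz gives $\mathrm{Cal}_1=\tilde O(\sqrt{WT})$.

Finally, an epoch has at most $2n_h$ groups of width $h/2$, each of size at most $4/h^2$. They contribute $O(\min\{n_h/h,\sqrt{n_hT}\})$ to $\sum_G\sqrt{|G|}$. By (11), this is $\tilde O(\sqrt T)$ if $hZ\le1$. Otherwise it is at most a constant times
$$(n_h/h)^{1/3}(n_hT)^{1/3}=\tilde O\big((ZT)^{1/3}\big)=\tilde O\big(\sqrt T+(TC)^{1/3}\big).$$
Summing over widths and epochs completes the proof. ∎
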